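# When Does a Distance Covariance Penalty Make Decisions Fair? A Transition Between Two and Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance covariance is used as a fairness penalty on the scores of a classifier, but fairness is evaluated on its decisions. The value of the penalty does not bound the unfairness of the decisions. We ask whether optimality of the penalized cross-entropy does, and find that the answer depends on the number of classes. With two classes and penalty weight $\lambda$, every score that is locally optimal under randomized post-processing has $\chi^2$ and Shannon mutual information $O(1/\lambda)$ with a categorical sensitive attribute. For two equal groups, its demographic parity gap is at most $1/\sqrt{2\lambda}$, and this constant is attained. With three classes, the worst-case gap of the global minimizer is $1$ for every $\lambda$. With four or more, a single distribution keeps the gap near $1$ for all $\lambda$ at once. We determine the sharp order of the worst-case gap when noise is added to bounded scores, and give a modified penalty with a guarantee for any number of classes.

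## 1 Introduction

Group fairness is commonly expressed through independence. Demographic parity (DP) asks that a decision be independent of a sensitive attribute $Z$. Equalized odds (EO) asks the same conditionally on the label $Y$. Decisions are not differentiable, so training penalizes a measure of dependence between $Z$ and the score $S$ from which the decision is read.

Huang and Liu [1] use distance covariance (DC) for DP and conditional distance covariance (CDC) for EO. They prefer these statistics to mutual information (MI) and Hirschfeld–Gebelein–Rényi (HGR) correlation because they are easier to estimate. They add the penalty to the cross-entropy, raise its weight $\lambda$ by dual ascent, and report the fairness gaps of the resulting decisions.

However, DC is a much weaker measure than MI or HGR. If $Z$ is a fair coin and $S=\delta(2Z-1)$, then $\mathcal V^2(S,Z)=\delta/2$, while the sign of $S$ reveals $Z$. A model could therefore satisfy the penalty by moving its scores toward the decision boundary without changing any decision. In this paper we ask whether an *optimal* model ever does this.

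Our contributions are as follows.

(1) **For two classes, optimality turns the weak penalty into a strong guarantee.** We prove a distribution-free inequality with a sharp constant. It controls MI, HGR and the DP or EO gap of every decision based on the score. The DC version extends to the mini-batch statistic used in training.

(2) **For three or more classes, the guarantee fails, and we find the exact rate.** For $K$ classes, bounded scores and distance exponent $\alpha\in(0,2)$, a uniform guarantee for the argmax holds if and only if $K+\alpha<4$. We give matching upper and lower bounds for noisy decisions.

(3) **For four or more classes, no choice of $\lambda$ need help.** The whole regularization path of one fixed distribution can be almost completely unfair.

(4) **A change of penalty restores the guarantee.** It suffices to apply DC or CDC to each class margin separately, with a suitable rule for ties.

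Throughout, $|\cdot|$ is the Euclidean norm and a prime on a random variable denotes an independent copy.

## 2 Related Works

DC and CDC are due to Székely, Rizzo and Bakirov [2] and Wang et al. [3]. DC is a Hilbert–Schmidt independence criterion (HSIC) for a particular kernel [4]. Rychener, Taşkesen and Kuhn [5] study energy-distance and kernel fairness penalties and construct unbiased gradients. Deronzier et al. [6] show, for a fixed sample, that penalized regressors approach the exactly fair ones as $\lambda\to\infty$. Convergence of scores does not by itself control decisions, because the limit may put mass on the decision boundary.

The gap between a fairness surrogate and the fairness of decisions is well documented [7, 8]. Yao et al. [9] bound it for a sigmoid surrogate when most points have a large margin. Song et al. [10] characterize Fisher consistency for binary classifiers when the fairness term is the expectation of a pointwise loss. DC is quadratic in the law of the scores and is not of that form. To our knowledge, neither the passage from a DC penalty to MI nor its dependence on the number of classes has been studied.

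Two of our ideas have precedents elsewhere. Błasiok, Gopalan, Hu and Nakkiran [11] derive calibration from local optimality under post-processing, and we use a randomized version of their condition. In potential theory, spreading mass locally shows that minimizers of repulsive interaction energies cannot be too concentrated [12], and Newtonian repulsion gives bounded densities [13]. We apply this kind of variation to a signed, Hilbert-valued measure.

*Table 1: Guarantees for decisions trained with a surrogate.*

| Work | Penalty | Classes | Conclusion |
|---|---|---|---|
| [9] | sigmoid surrogate | 2 | DP bound under a margin condition |
| [10] | pointwise surrogate | 2 | consistency and calibration |
| Theorem 1 | DC, CDC | 2 | sharp bound covering every use of the score |
| Theorems 4, 5 | DC | $\ge3$ | failure, with sharp rates |
| Theorem 6 | DC, CDC of margins | any | $O(\lambda^{-1/2})$ gap |

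## 3 Distance Covariance at an Optimum

### 3.1 Definitions

Let $X$ be the features, $Y\in\{1,\dots,K\}$ the label, and $Z$ a bounded random vector. The features may or may not determine $Z$. Put $p=K-1$ and $\mathbb S=\{s\in\mathbb R^K:\sum_k s_k=0\}\cong\mathbb R^p$.

A *score* is an integrable $\mathbb S$-valued function of $X$ and an independent random seed. Its coordinates are logits, and the cross-entropy is
$$\ell(s,y)=A(s)-s_y,\qquad A(s)=\log\sum_k e^{s_k}.$$
Remark 2 treats penalties on predicted probabilities.

By Schoenberg's theorem there is a map $\varphi$ into a separable real Hilbert space with $\|\varphi(z)-\varphi(z')\|^2=2|z-z'|$ (see [4]). Let $\psi=\varphi(Z)-\mathbb E\varphi(Z)$. Then $-\langle\psi,\psi'\rangle$ is the doubly centered distance between $Z$ and $Z'$, so $\mathcal V^2(S,Z)$ equals
$$D(S)=-\mathbb E\big[|S-S'|\,\langle\psi,\psi'\rangle\big].\tag{3.1}$$
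We may take $\varphi(z)=\sqrt2\,z$ for $Z\in\{0,1\}$, and $\varphi(z)=2^{1/4}z$ for one-hot $Z$.

Since $Y$ is discrete, the population CDC penalty of [1] is $\sum_yw_y\mathcal V^2(S,Z\mid Y=y)$ for some weights $w_y>0$. It also has the form (3.1), with
$$\psi=\Big(\frac{\sqrt{w_y}\,\mathbf 1\{Y=y\}}{P(Y=y)}\big(\varphi(Z)-\mathbb E[\varphi(Z)\mid Y=y]\big)\Big)_{y}.$$
Statements in terms of $\psi$ therefore cover both penalties.

For $0<\alpha<2$ we have $|x|^\alpha=c_{p,\alpha}\int(1-\cos\xi\cdot x)|\xi|^{-p-\alpha}d\xi$ [2, Lemma 1]. Since $\mathbb E\psi=0$, replacing $|S-S'|$ by $|S-S'|^\alpha$ in (3.1) gives
$$D_\alpha(S)=c_{p,\alpha}\int\big\|\mathbb E[\psi e^{i\xi\cdot S}]\big\|^2|\xi|^{-p-\alpha}\,d\xi.\tag{3.2}$$
We use (3.2) as the definition if the $\alpha$-th moment is infinite. For scalar $S$, the identity $|s-s'|=\int(\mathbf 1\{s>t\}-\mathbf 1\{s'>t\})^2dt$ gives
$$D(S)=2\int\big\|\mathbb E[\psi\mathbf 1\{S>t\}]\big\|^2dt.\tag{3.3}$$

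The objective is the Lagrangian of [1],
$$J(S)=\mathbb E\,\ell(S,Y)+\lambda D_\alpha(S),$$
with $\lambda>0$ and $\alpha=1$ unless stated otherwise.

**Definition 1 (Stable score).** A score $S$ is *stable* if there is $r>0$ such that $J(S)\le J(T)$ whenever $T$ is a function of $S$ and a fresh random seed and $|T-S|\le r$.

Every global minimizer is stable. So is an optimal randomized recalibration of any fixed network.

If $X$ is atomless and $Z$ takes finitely many values, a minimizer among deterministic scores is also stable (for $\alpha=1$). Indeed, $J$ is $L^1$-continuous, and every finitely valued score has the same joint law with $(Y,Z)$ as some deterministic score [14].

### 3.2 Two classes

In this subsection $Y\in\{0,1\}$, the score is the scalar log-odds, and $\ell(s,y)=\log(1+e^s)-ys$. Relative to Section 3.1, this only rescales $\lambda$ by $\sqrt2$. Define the *leakage*
$$L(S)=\mathbb E\,\big\|\mathbb E[\psi\mid S]\big\|^2 .$$
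Unlike $D$, it is unchanged by injective transformations of $S$. It is the numerator of the kernel measure of association in [15].

**Theorem 1 (Leakage of stable scores).** *For every data distribution, every stable score satisfies*
$$L(S)\le\frac1{4\lambda}.$$
*For every $\lambda\ge1/2$, equality holds for a deterministic global minimizer of a DC problem in which $Z\in\{0,1\}$ is a fair coin. Its decision $\mathbf 1\{S>0\}$ has DP gap exactly $1/\sqrt{2\lambda}$.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *Let $S$ be stable and let $g:\mathbb R\to[0,1]$ be measurable.*

*(i) For DC with $Z\in\{0,1\}$ and $\pi=P(Z=1)$,*
$$\big|\mathbb E[g(S)\mid Z=1]-\mathbb E[g(S)\mid Z=0]\big|\le\frac{1}{\pi(1-\pi)\sqrt{32\lambda}}.$$

*(ii) For DC with one-hot $Z$ and smallest group probability $\pi_{\min}$,*
$$\max\{\mathrm{HGR}^2(S,Z),\ \mathrm{MI}(S;Z)\}\le\chi^2(P_{S,Z}\,\|\,P_S\otimes P_Z)\le\frac1{4\sqrt2\,\pi_{\min}\lambda}.$$

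*(iii) For CDC with $Z\in\{0,1\}$, let $\pi_y=P(Z=1\mid Y=y)$, and let $\Delta_y$ be the gap in (i) conditional on $Y=y$. Then*
$$\sum_yw_y\pi_y^2(1-\pi_y)^2\Delta_y^2\le\frac1{32\lambda}.$$

*Proof.* We have $\|\mathbb E[\psi g(S)]\|=\|\mathbb E[\psi(g(S)-\frac12)]\|\le\frac12\sqrt{L(S)}$. Substituting $\psi$ gives (i) and (iii). For (ii), with group probabilities $\pi_j$,
$$\chi^2=\sum_j\frac{\operatorname{Var}(\mathbb E[Z_j\mid S])}{\pi_j}\le \frac{L(S)}{\sqrt2\,\pi_{\min}}.$$
The first inequality in (ii) is standard. ∎

Training in [1] uses the biased empirical statistic $\mathcal V_b^2$ on batches of size $b$. The next result applies to the resulting objective.

**Theorem 3 (Mini-batches).** *Replace $D(S)$ in $J$ by the expectation of $\mathcal V^2_b$ over $b\ge2$ independent copies of $(S,Z)$. Then every stable score satisfies*
$$L(S)\le\frac{b}{b^2-2b+2}\Big(\frac{b^2}{4\lambda(b-1)}+\mathbb E|Z-Z'|\Big).$$

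*Proof.* See Appendix B. ∎

The DP gap is thus $O(\sqrt{1/\lambda+1/b})$. For two equal groups, $\lambda=20$ and $b=256$, it is below $0.18$.

## 4 The Multi-Class Problem

Let $\hat Y_\gamma=\arg\max_k(S_k+\gamma G_k)$, where the $G_k$ are independent standard normal variables and $0<\gamma\le1$. Let $\hat Y_0$ be the ordinary argmax, with uniform tie-breaking. When $Z$ is a fair coin, write
$$\Delta_\gamma(S)=\max_k\big|P(\hat Y_\gamma=k\mid Z=1)-P(\hat Y_\gamma=k\mid Z=0)\big|.$$

### 4.1 Sharp rates

Put
$$\beta=K+\alpha-4,\qquad\omega(\gamma)=1+\int_\gamma^1t^{-\beta-1}dt\in[1,\infty].$$
As in [1], we consider bounded scores.

**Theorem 4 (Worst-case gap).** *Let $K\ge2$, $0<\alpha<2$, $\lambda>0$ and $0\le\gamma\le1$.*

*(i) For every distribution, every stable score with $|S|\le R$ satisfies*
$$\max_k\big\|\mathbb E[\psi\mathbf 1\{\hat Y_\gamma=k\}]\big\|^2\le C_{K,\alpha,R}\,\frac{\omega(\gamma)}{\lambda}.$$

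*(ii) There is a DC problem, with $Z$ a fair coin, whose global minimizer $S$ is unique and deterministic, has $|S|\le1$, and satisfies*
$$\Delta_\gamma(S)\ge c_{K,\alpha}\min\big\{1,\sqrt{\omega(\gamma)/\lambda}\big\}.$$
*If $\beta\ge0$ and $\gamma=0$, one can have $\Delta_0(S)=1$.*

*Proof.* See Appendix C. ∎

For ordinary DC the theorem reads as follows, with all gaps capped at $1$.

| Classes | Order of the worst-case gap | Noise needed for a gap of order $\varepsilon$, as $\lambda\to\infty$ |
|---|---|---|
| $K=2$ | $\lambda^{-1/2}$ | none |
| $K=3$ | $\sqrt{\log(e/\gamma)/\lambda}$ | $\exp(-\Theta(\lambda\varepsilon^2))$ |
| $K\ge4$ | $(\lambda\gamma^{K-3})^{-1/2}$ | $\Theta\big((\lambda\varepsilon^2)^{-1/(K-3)}\big)$ |

For three classes, any exponent $\alpha<1$ removes the need for noise. For four or more, no exponent in $(0,2)$ does.

### 4.2 Failure along the whole regularization path

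The distribution in Theorem 4(ii) depends on $\lambda$, so one might hope that increasing $\lambda$ eventually succeeds on any given problem. This is false.

**Theorem 5.** *Let $K\ge4$, $\alpha=1$ and $\varepsilon>0$. There is one distribution, with $Z$ a fair coin, such that for every $\lambda\ge0$ the DC objective has a global minimizer, and every global minimizer $T$ satisfies $\Delta_0(T)\ge1-\varepsilon$.*

*Proof.* See Appendix D. ∎

Comparison with the zero score gives $\mathcal V^2(T,Z)\le(\log K)/\lambda$. The penalty therefore tends to zero along this path, while the decisions almost determine $Z$.

### 4.3 A penalty for any number of classes

Let $s_{(1)}\ge s_{(2)}$ be the two largest logits. Define the margins and their penalty by
$$M_k(s)=s_k-\tfrac12\big(s_{(1)}+s_{(2)}\big),\qquad D_{\rm mar}(S)=\sum_{k=1}^KD(M_k(S)).$$
For $K=2$ this is the penalty of Section 3.2. Class $k$ is the unique maximizer exactly when $M_k>0$, and is a maximizer exactly when $M_k\ge0$.

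**Theorem 6.** *Use $D_{\rm mar}$ in $J$. For every $K$, every distribution and every stable score, bounded or not,*
$$\sum_{k=1}^K\Big(\big\|\mathbb E[\psi\mathbf 1\{M_k(S)>0\}]\big\|^2+\big\|\mathbb E[\psi\mathbf 1\{M_k(S)\ge0\}]\big\|^2\Big)\le\frac1\lambda .$$

*Proof.* Let $g_u(t)=\operatorname{sign}(t)(|t|-u)_+$, and let $T$ be the projection of $(g_u(M_k(S)))_k$ onto $\mathbb S$. Then $|T-S|\le u\sqrt K$ and $\ell(T,Y)\le\ell(S,Y)+2u$.

The two largest margins are opposite numbers, and $g_u$ is odd and nondecreasing. Hence $M_k(T)=g_u(M_k(S))$. By (3.3),
$$D_{\rm mar}(S)-D_{\rm mar}(T)=2\sum_k\int_{-u}^u\big\|\mathbb E[\psi\mathbf 1\{M_k(S)>t\}]\big\|^2dt.$$
For small $u$, stability bounds this by $2u/\lambda$. Divide by $2u$ and let $u\downarrow0$. The one-sided limits of the integrand at $0$ are the two terms in the statement. ∎

For two equal groups, the classifier that abstains on ties therefore has DP gap at most $\sqrt{8/\lambda}$ for each class. Sending all ties to one fixed class gives a gap of at most $\sqrt{8(K-1)/\lambda}$. Moreover, $D_{\rm mar}$ vanishes on exactly fair scores, so a global minimizer has cross-entropy no larger than that of any such score.

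**Remark 1 (The kernel matters).** Theorem 1 fails for HSIC with a Gaussian kernel of fixed bandwidth. For every $\lambda$ there is a two-class problem whose unique minimizer has DP gap $1$.

**Remark 2 (Probabilities).** Suppose the penalty is applied to predicted probabilities. For two classes, a stable probability $S$ satisfies $\|\mathbb E[\psi\mathbf 1\{S>\frac12\}]\|^2\le1/\lambda$. The examples with $\Delta_0=1$ in Theorem 4, and Theorem 5, remain valid. The transition between two and three classes is therefore the same.

Both remarks are proved in Appendix E.

## 5 Conclusion

At a stable point of a binary problem, distance covariance controls the stronger dependence measures it was chosen to replace. With three or more classes it need not control even the argmax, and penalizing the margins repairs this.

Our results concern population objectives, including the expected mini-batch objective. We do not prove that stochastic gradient descent on a given network reaches a stable score, and our counterexamples concern DP only. We leave open whether a single three-class distribution can remain unfair as $\lambda\to\infty$.

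## Appendix A. Some useful lemmas

**Lemma 1 (Differentiation of measures, [16, §§1.6–1.7]).** *Let $\mu,\kappa$ be finite measures on $\mathbb R$, let $m$ be bounded and measurable, and put $I_t=[s-t,s+t]$. For $\mu$-almost every $s$, as $t\downarrow0$,*
$$\frac{\kappa(I_t)}{\mu(I_t)}\to\frac{d\kappa_{ac}}{d\mu}(s),\qquad\frac1{\mu(I_t)}\int_{I_t}\|m-m(s)\|\,d\mu\to0,$$
*where $\kappa_{ac}$ is the part of $\kappa$ absolutely continuous with respect to $\mu$.*

The function $m$ may take values in a separable Hilbert space: apply the scalar result to $\|m-h\|$ for $h$ in a countable dense set.

In the next two lemmas $Z$ is a fair coin and $\zeta=2Z-1$, so that $\psi=\zeta/\sqrt2$. For a score $S$ with $\mathbb E|S|^\alpha<\infty$, put
$$W(s)=\mathbb E\big[\zeta|s-S|^\alpha\big],\qquad a(X)=\mathbb E[\zeta\mid X],\qquad\eta=(P(Y=k\mid X))_k.$$

**Lemma 2.** *For every score $T$,*
$$D_\alpha(T)\ge D_\alpha(S)-\mathbb E\big[a(X)(W(T)-W(S))\big].$$

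*Proof.* Write $F_S(\xi)=\mathbb E[\zeta e^{i\xi\cdot S}]$. Insert $|F_T|^2\ge|F_S|^2+2\operatorname{Re}\overline{F_S}(F_T-F_S)$ in (3.2), and use
$$c_{p,\alpha}\int\operatorname{Re}\big(\overline{F_S(\xi)}e^{i\xi\cdot s}\big)|\xi|^{-p-\alpha}d\xi=-W(s).\tag{A.1}$$
Fubini's theorem applies because $|F_S(\xi)|$ and $\mathbb E|e^{i\xi\cdot T}-e^{i\xi\cdot S}|$ are both $O(\min\{1,|\xi|\})$. Finally, condition on $X$ and the seeds. ∎

Put $\|W\|_*=\|\nabla W\|_\infty+\|\nabla^2W\|_\infty$ and $\rho(d)=\min\{d,d^2\}$. Recall that $\nabla A$ is the softmax map.

**Lemma 3 (Certificate of optimality).** *There is $c_0=c_0(K)>0$ with the following property. Let $S$ be deterministic with $|S|\le1$. Suppose that $W\in C^2$ and $\lambda\|a\|_\infty\|W\|_*\le c_0$. Then*
$$\eta^*=\nabla A(S)-\lambda a(X)\nabla W(S)$$
*is a probability vector, and every score $T$ satisfies*
$$J(T)-J(S)\ge c_0\,\mathbb E\rho(|T-S|)+\mathbb E\big[(\eta^*-\eta)\cdot(T-S)\big].$$

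*Proof.* The entries of $\nabla A(S)$ are bounded below and those of $\nabla W\in\mathbb S$ sum to zero. This gives the first claim for small $c_0$.

Write $R_F=F(T)-F(S)-\nabla F(S)\cdot(T-S)$. By Lemma 2,
$$J(T)-J(S)\ge\mathbb E\big[R_A-\lambda aR_W+(\eta^*-\eta)\cdot(T-S)\big].$$
On $\mathbb S$, the function $A$ is convex, and it is strongly convex on the ball of radius $2$. Hence $R_A\ge c\rho(|T-S|)$ for some $c=c(K)>0$. Also $|R_W|\le2\|W\|_*\rho(|T-S|)$. Take $c_0\le c/3$. ∎

## Appendix B. Proof of Theorems 1 and 3

**The upper bounds.** We treat both theorems by considering a penalty $-\mathbb E[|S-S'|w]$, where
$$w=c_1\langle\psi,\psi'\rangle-c_2\big(\|\psi\|^2+\|\psi'\|^2\big)+c_3.$$
Let $\mu$ be the law of $S$. Put $m(s)=\mathbb E[\psi\mid S=s]$, $v(s)=\mathbb E[\|\psi\|^2\mid S=s]$ and $\theta=\mathbb E\|\psi\|^2$. The conditional mean of $w$ given $S=s$, $S'=t$ is
$$\bar w(s,t)=c_1\langle m(s),m(t)\rangle-c_2(v(s)+v(t))+c_3.$$

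Let $\sigma$ be the logistic function, $\kappa(dt)=\sigma'(t)\,dt$ and $\Lambda_u(x)=(u-|x|)_+$. Then $\kappa(\mathbb R)=1$, and
$$\ell(s+u,y)+\ell(s-u,y)-2\ell(s,y)=\int\Lambda_u(s-t)\,\kappa(dt),$$
$$|x+u|+|x-u|-2|x|=2\Lambda_u(x).$$

Fix a Borel set $B$ and $0<u\le r$. When $S\in B$, move it to $S+u$ or $S-u$, each with probability $\epsilon$. The resulting objective is a quadratic polynomial in $\epsilon$. By stability its linear coefficient is nonnegative, that is,
$$\int_B\Big[\int\Lambda_u(s-t)\,\kappa(dt)-4\lambda\int\Lambda_u(s-t)\bar w(s,t)\,\mu(dt)\Big]\mu(ds)\ge0.$$
Since $B$ is arbitrary, for $\mu$-almost every $s$ the bracket is nonnegative for all rational $u\in(0,r]$.

Divide the bracket by $\int\Lambda_u(s-t)\mu(dt)$ and let $u\downarrow0$. Because $\Lambda_u(x)=\int_0^u\mathbf 1\{|x|\le t\}dt$, Lemma 1 gives
$$4\lambda\,\bar w(s,s)\le\frac{d\kappa_{ac}}{d\mu}(s)\qquad\mu\text{-a.e.}$$
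Integrating against $\mu$, we obtain
$$c_1L(S)-2c_2\theta+c_3\le\frac1{4\lambda}.\tag{B.1}$$
The bound in Theorem 1 is the case $(c_1,c_2,c_3)=(1,0,0)$.

For Theorem 3, let $\bar\psi$ be the batch mean. Double centering gives
$$\mathcal V_b^2=-\frac1{b^2}\sum_{i\ne j}|S_i-S_j|\langle\psi_i-\bar\psi,\psi_j-\bar\psi\rangle.$$
Averaging over the other $b-2$ observations shows that $\mathbb E\mathcal V_b^2$ has the form above, with
$$(c_1,c_2,c_3)=\frac{b-1}{b^3}\big(b^2-2b+2,\ b-1,\ (b-2)\theta\big).$$
Substitute in (B.1) and use $\theta=\mathbb E|Z-Z'|$.

**Equality in Theorem 1.** Let $X$ be standard logistic and $Y=\mathbf 1\{X>0\}$. Let $a(X)=a_0\operatorname{sign}X$, where $a_0=(2\lambda)^{-1/2}\le1$. For $S=X$,
$$W'(s)=a_0\,\mathbb E[\operatorname{sign}(X)\operatorname{sign}(s-X)]=-2a_0\,\sigma(-|s|).$$
When $X>0$, the function $s\mapsto\ell(s,1)-\lambda a_0W(s)$ has derivative $\sigma(-|s|)-\sigma(-s)$. This is negative for $s<0$ and zero for $s\ge0$, so $s=X$ minimizes the function. The case $X<0$ is symmetric.

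By Lemma 2, $S$ is a global minimizer. Its leakage is $a_0^2/2=1/(4\lambda)$, and its DP gap is $2\,\mathbb E[\zeta\mathbf 1\{X>0\}]=a_0$. ∎

## Appendix C. Proof of Theorem 4

Write $\phi_{k,\gamma}(s)=P(\hat Y_\gamma=k\mid S=s)$ and $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$. Note that $\phi_{k,\gamma}\to\phi_{k,0}$ pointwise as $\gamma\downarrow0$, and that $p+\alpha-2=\beta+1$. Constants below do not depend on $\lambda$, $\gamma$ or the data distribution.

### C.1 The upper bound

Compare $S$ with $S+uN$, where $N$ is independent and uniform on the unit sphere of $\mathbb S$. Since $\nabla^2A\preceq I$, the expected loss rises by at most $u^2/2$. The integrand in (3.2) is multiplied by
$$|\mathbb Ee^{iu\xi\cdot N}|^2=1-u^2|\xi|^2/p+o(u^2),$$
which is at most $1$. Stability and Fatou's lemma give
$$\int\big\|\mathbb E[\psi e^{i\xi\cdot S}]\big\|^2|\xi|^{-\beta-1}d\xi\le\frac{p}{2c_{p,\alpha}\lambda}.\tag{C.1}$$

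Let $\gamma>0$ and $g=\chi\phi_{k,\gamma}$, where $\chi$ is a fixed smooth, compactly supported cutoff equal to $1$ on the ball of radius $R$. Fourier inversion, Cauchy–Schwarz and (C.1) give
$$\|\mathbb E[\psi g(S)]\|^2\le\frac C\lambda\int|\hat g|^2|\xi|^{\beta+1}d\xi.\tag{C.2}$$

The function $\phi_{k,\gamma}$ is a Gaussian smoothing of the indicator of a polyhedral cone. If $d(s)$ is the distance to the boundary of that cone, then
$$|\partial^\nu\phi_{k,\gamma}(s)|\le C_\nu\gamma^{-|\nu|}e^{-d(s)^2/(4\gamma^2)}\qquad(|\nu|\ge1).$$
The boundary lies in finitely many hyperplanes. Hence $\|\nabla g\|_1\le C$ and $\|\partial^\nu g\|_2^2\le C_\nu\gamma^{1-2|\nu|}$.

The first estimate and the boundedness of $g$ give $\|g(\cdot+h)-g\|_2^2\le C|h|$. Plancherel's identity, with coordinate shifts of length $2^{-j}$, then yields
$$\int_{2^j\le|\xi|\le2^{j+1}}|\hat g|^2\le C2^{-j}.$$
The second estimate, with $2|\nu|\ge\beta+1$, yields
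$$\int_{|\xi|\ge1/\gamma}|\hat g|^2|\xi|^{\beta+1}\le C\gamma^{-\beta}.$$
The region $|\xi|\le1$ contributes $O(1)$, since $\beta+1>-p$. The integral in (C.2) is therefore at most
$$C\Big(1+\sum_{1\le2^j\le1/\gamma}2^{j\beta}+\gamma^{-\beta}\Big)\le C\omega(\gamma).$$
Letting $\gamma\downarrow0$ gives the case $\gamma=0$.

### C.2 The lower bound

**Reduction.** Let $h$ be smooth and supported in the unit ball, with $\int h=0$ and $\int|h|=1$. Put
$$W_h=|\cdot|^\alpha*h,\qquad a_0=\min\Big\{1,\sqrt{c_0/(\lambda\|W_h\|_*)}\Big\}.$$
Let $X$ have density $|h|$, let $a(X)=a_0\operatorname{sign}h(X)$, and take $S=X$. Then $Z$ is a fair coin and $W=a_0W_h$. Choose the label law $\eta=\eta^*$. By Lemma 3, $S$ is the unique global minimizer, and
$$\Delta_\gamma(S)\ge2a_0\Big|\int\phi_{1,\gamma}\,h\Big|.\tag{C.3}$$
It suffices to find $h$ with $\|W_h\|_*\le C/\omega(\gamma)$ and $|\int\phi_{1,\gamma}h|\ge c$. When $\omega(\gamma)=\infty$, we instead make $\|W_h\|_*$ arbitrarily small. Differentiating (A.1) gives
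$$\|W_h\|_*\le C\int|\hat h(\xi)|\,(|\xi|+|\xi|^2)\,|\xi|^{-p-\alpha}d\xi.\tag{C.4}$$

**Building blocks.** Let $\mathbf e=(1,-1,0,\dots,0)/\sqrt2$. Use orthonormal coordinates $s=(x_1,\bar x)$ on $\mathbb S$, with $x_1=s\cdot\mathbf e$. Fix a compact cylinder $Q=[-r_0,r_0]\times B$ in the unit ball, with $B$ a ball, on which
$$\min\{s_1,s_2\}>\max_{k\ge3}s_k.$$
Uniformly on $Q$, we have $\phi_{1,\gamma}=\Phi(x_1/\gamma)+o(1)$ as $\gamma\downarrow0$, where $\Phi$ is the normal distribution function.

Fix a smooth probability density $v$ supported in $B$. For $K=2$, omit $\bar x$ and $v$. Given $u\in C_c^\infty(-r_0,r_0)$ with $\int u=0$ and $\int|u|=1$, put
$$h_\delta(s)=\delta^{-1}u(x_1/\delta)\,v(\bar x),\qquad0<\delta\le1.$$
Then $\hat h_\delta(\xi)=\hat u(\delta\xi_1)\hat v(\bar\xi)$. Let $u_0$ be a choice of $u$ that is odd and nonnegative on $(0,\infty)$. Let $\gamma_0>0$ be a sufficiently small constant.

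**Case 1: $\beta<0$, or $\gamma\ge\gamma_0$.** Here $\omega$ is bounded. Take $h=h_1$ with $u=u_0$. Exchanging classes $1$ and $2$ gives
$$\int\phi_{1,\gamma}h=\int_{x_1>0}(\phi_{1,\gamma}-\phi_{2,\gamma})h>0.$$
This is continuous in $\gamma\in[0,1]$, and so is bounded below.

**Case 2: $\beta>0$ and $\gamma<\gamma_0$.** Suppose first that $\gamma>0$, and fix an integer $m>\beta$. Let $u$ be a normalized $m$-th derivative of a test function, chosen so that $\int u\Phi\ne0$. This is possible because $\Phi$ is not a polynomial on any interval. Then $|\hat u(t)|\le C\min\{1,|t|^m\}$.

Take $h=h_\gamma$. Splitting (C.4) at $|\xi|=1$ gives
$$\|W_h\|_*\le C\gamma^m+C\int|\hat u(\gamma\xi_1)|\,|\xi_1|^{-1-\beta}d\xi_1\le C\gamma^\beta.$$
Also $\int\phi_{1,\gamma}h=\int u\Phi+o(1)$, as required.

For $\gamma=0$, take $h=h_\delta$ with $u=u_0$. By (C.4) and dominated convergence, $\|W_h\|_*\to0$ as $\delta\downarrow0$. For small $\delta$ we thus have $a_0=1$. Since $\int\phi_{1,0}h=1/2$, (C.3) gives $\Delta_0=1$.

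**Case 3: $\beta=0$ and $\gamma<\gamma_0$.** Now $p=2$ and $\alpha=1$. We spread the mass over many scales and use cancellation between them. Take $u=u_0$.

Up to a constant, the Fourier multiplier taking $h$ to $\nabla^2W_h$ is $\xi\xi^\top|\xi|^{-3}$. It has size $O(|\xi|^{-1})$ and derivative $O(|\xi|^{-2})$, so
$$\big\|\xi\xi^\top|\xi|^{-3}-\mathbf e\mathbf e^\top|\xi_1|^{-1}\big\|\le C\min\big\{|\xi_1|^{-1},|\xi_2|\xi_1^{-2}\big\}\le C|\xi_2|^{1/2}|\xi_1|^{-3/2}.$$
The multiplier for $\nabla W_h$ has size $C|\xi|^{-2}\le C|\xi_2|^{-1/2}|\xi_1|^{-3/2}$. Moreover,
$$\int|\hat u_0(\delta\xi_1)||\xi_1|^{-3/2}d\xi_1=C\sqrt\delta.$$
Therefore, uniformly in $s$,
$$\nabla W_{h_\delta}=O(\sqrt\delta),\qquad\nabla^2W_{h_\delta}=C\,\mathbf e\mathbf e^\top v(\bar x)F(x_1/\delta)+O(\sqrt\delta),$$
where $F(x)=\int e^{-itx}\hat u_0(t)|t|^{-1}dt$.

The function $\hat u_0(t)/|t|$ is odd, rapidly decreasing and of bounded variation. Hence $F$ is odd and Lipschitz, and $|F(x)|\le C\min\{|x|,|x|^{-1}\}$. It follows that $\sup_x\sum_{j\ge1}|F(2^jx)|<\infty$. Thus
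$$h=\frac1n\sum_{j=1}^nh_{2^{-j}}\qquad\text{satisfies}\qquad\|W_h\|_*\le\frac Cn.$$
All summands have the sign of $x_1$, so $\int|h|=1$.

For $\gamma>0$, take $n=\lfloor\log_2(1/\gamma)\rfloor$. Each scale $2^{-j}$ is at least $\gamma$, so
$$\int\phi_{1,\gamma}h\ge\int u_0\Phi-o(1)\ge c.$$
For $\gamma=0$, take $n$ large enough that $a_0=1$. Then $\Delta_0=1$. ∎

## Appendix D. Proof of Theorem 5

**The distribution.** We use the coordinates and the ball $B$ of Appendix C. Now $\bar x$ has dimension $p-1\ge2$, so $|\bar x|^{-1}$ is locally integrable.

Fix a smooth nonzero function $f\ge0$ supported in $B$, and put
$$I(\bar x)=\int f(\bar y)\,|\bar x-\bar y|^{-1}d\bar y.$$
This function is smooth and positive. Let $q(\bar x)$ be the common softmax probability of classes $1$ and $2$ at $(0,\bar x)$. Then $\nabla^2A(0,\bar x)\,\mathbf e=q(\bar x)\,\mathbf e$.

On $B$, define $\vartheta=I/(\tau q)$ and $v=f/\vartheta$, where $\tau>0$ is chosen so that $\int v=1$. Extend $\vartheta$ to a bounded Lipschitz function and $v$ by zero.

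Let $V$ have density $v$ and be independent of $Z$. For a small constant $\epsilon>0$, set
$$X=(Z,V),\qquad\eta=\nabla A(0,V)+\epsilon\,\zeta\,q(V)\vartheta(V)\,\mathbf e.$$
This distribution does not involve $\lambda$. All constants below are independent of $\lambda$ and $\epsilon$.

**Existence.** The entries of $\eta$ are bounded below, so $A(t)-\eta\cdot t\ge c|t|$ on $\mathbb S$. The laws of $(X,T)$ along a minimizing sequence are therefore tight. Both $\eta$ and $\zeta$ are continuous in $X$. Hence the loss is lower semicontinuous under weak convergence, and so is the penalty, by Fatou's lemma in (3.2). Any limit law defines a minimizer.

**An approximate minimizer.** Put
$$\delta=\frac{\epsilon}{1+\lambda\tau},\qquad S=(\zeta\delta\vartheta(V),V).$$
By Lemma 4 below, $\lambda\|W\|_*\le C\epsilon$. Lemma 3 thus applies for small $\epsilon$, with $a(X)=\zeta$. Using Lemma 4 again,
$$\eta^*=\nabla A(0,V)+\zeta\delta\big(q\vartheta+\lambda I\big)(V)\,\mathbf e+O\big((1+\lambda)\delta^2\big)=\eta+O(\epsilon\delta),$$
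because $I=\tau q\vartheta$ on $B$.

Let $T$ be a global minimizer, and put $d=|T-S|$ and $E=\mathbb E\rho(d)$. Since $d\le\rho(d)+\sqrt{\rho(d)}$, Lemma 3 gives
$$c_0E\le C\epsilon\delta\,\mathbb Ed\le C\epsilon\delta\,(E+\sqrt E).$$
For small $\epsilon$ it follows that $E\le C\epsilon^2\delta^2$.

Let $\vartheta_0=\min_B\vartheta>0$. By Markov's inequality, $P(d\ge\delta\vartheta_0)\le C\epsilon^2$. Outside this event, $T\cdot\mathbf e$ has the sign of $\zeta$ and, for small $\epsilon$, classes $1$ and $2$ still lead. The decision is then $1$ if $Z=1$ and $2$ if $Z=0$. Hence $\Delta_0(T)\ge1-C\epsilon^2$ for every $\lambda\ge0$. Choose $\epsilon$ with $C\epsilon^2\le\varepsilon$. ∎

**Lemma 4.** *For $S=(\zeta\delta\vartheta(V),V)$, we have $W\in C^2$, $\|W\|_*\le C\delta$ and $\nabla W(S)=-\delta I(V)\,\mathbf e+O(\delta^2)$.*

*Proof.* Let $\Gamma(x)=\nabla^2|x|$. For $g\in\{f,v\}$, put
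$$H_g(x,t)=\int g(\bar y)\,\Gamma\big(x_1-t\vartheta(\bar y),\ \bar x-\bar y\big)\,d\bar y.$$
The kernel is bounded by $|\bar x-\bar y|^{-1}$. Thus $H_g$ is bounded and continuous, and we may differentiate $W$ under the integral. Since $v\vartheta=f$,
$$\nabla W(x)=-\frac12\int_{-\delta}^\delta H_f(x,t)\,\mathbf e\,dt,\qquad\nabla^2W(x)=\frac12\big(H_v(x,\delta)-H_v(x,-\delta)\big).$$
Also $H_f((0,\bar x),0)\,\mathbf e=I(\bar x)\,\mathbf e$. All claims therefore follow from the estimate
$$\|H_g(x,t)-H_g((z,\bar x),0)\|\le C\big(|t|+|x_1-z|\big).\tag{D.1}$$

To prove (D.1), first replace $\vartheta(\bar y)$ by $\vartheta(\bar x)$ in $H_g(x,t)$. Since $\|\nabla\Gamma(x)\|\le C|x|^{-2}$ and $\vartheta$ is Lipschitz, the error is at most
$$C|t|\int g(\bar y)|\bar x-\bar y|^{-1}d\bar y\le C|t|.$$
The result is $H_g((x_1-t\vartheta(\bar x),\bar x),0)$, so it remains to bound $\partial_1H_g(x,0)$ for $x_1\ne0$.

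Its entries integrate third derivatives of $|x|$ against $g$. If one derivative is in a $\bar x$ direction, integration by parts bounds the entry by $C\int|\nabla g(\bar y)||\bar x-\bar y|^{-1}d\bar y\le C$. The remaining kernel satisfies
$$\big|\partial_1^3|x|\big|\le3|x_1||x|^{-3}.$$
Its absolute integral over any two $\bar x$ coordinates is at most $6\pi$, and the other coordinates range over a bounded set. This proves (D.1). ∎

## Appendix E. Proof of Remarks 1 and 2

**Remark 1.** Consider the penalty $\mathbb E[k(S-S')\langle\psi,\psi'\rangle]$ with $k$ Gaussian. It is a nonnegative quadratic form, so Lemmas 2 and 3 hold with $W(s)=-\mathbb E[\zeta k(s-S)]$. Take $X=Z$ and $S=\delta\zeta\,\mathbf e$. Then $\|W\|_*=O(\delta)$. For small $\delta$, the label law $\eta^*$ makes $S$ the unique minimizer, and its gap is $1$.

**Remark 2.** For two classes, replace the probability $S$ by $\frac12+g_u(S-\frac12)$, with $g_u$ as in Theorem 6. The probability of the true label decreases by at most $u$, and only while it is at least $\frac12$. The loss thus rises by at most $2u$, and the proof of Theorem 6 gives the stated bound.

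For the counterexamples, let $\Pi=\nabla A$ and $W(x)=\mathbb E[\zeta|x-\Pi(S)|^\alpha]$. Lemmas 2 and 3 hold with $W\circ\Pi$ in place of $W$. The first two derivatives of $\Pi$ are bounded, so $\|W\circ\Pi\|_*\le C\|W\|_*$.

Use the coordinates $(x_1,\bar x)$ on the simplex, centered at its barycenter, and choose $Q$ inside the image under $\Pi$ of the unit ball. The constructions of Appendix C for $\gamma=0$ then apply with $\Pi(S)=X$.

In Appendix D, let $q(\bar x)$ be the probability of class $1$ at the point $(0,\bar x)$, and take
$$\vartheta=qI/\tau,\qquad\eta=(\epsilon\zeta\vartheta(V),V),\qquad\Pi(S)=(\delta\zeta\vartheta(V),V).$$
Lemma 4 gives $\nabla(W\circ\Pi)(S)=-\delta\,q(V)I(V)\,\mathbf e+O(\delta^2)$, so again $\eta^*=\eta+O(\epsilon\delta)$. The logit margin of $S$ is at least $c\delta$, and the rest of the proof is unchanged. ∎
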